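# Sharp Truncation Bounds for Incremental Generative Monte Carlo using Bayesian Generative Approaches

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Generative Monte Carlo (IGMC) approximates the posterior of a mean by retraining a generative model $H$ times on $M$ observations and its own output. For mean-preserving generative approaches on $[0,1]$, the known $L^1$ truncation error is $O(H^{-1/2})$. We determine this error when the approach is also Bayesian, meaning that the generated sequence is exchangeable. With no further assumption on the likelihood or prior, the distribution at depth $H$ is the exact posterior shrunk about its mean by the factor $\sqrt{H/(M+H)}$, up to an error of $5/(4(M+H))$. Undoing the shrinkage leaves an error of at most $5/(4\sqrt{H(M+H)})$. No deterministic, order-invariant function of the generated samples has a better worst-case order. For Bayesian approaches on $[0,1]$ that preserve the mean only approximately, we bound the error through the predictive means alone, and show that the bound is sharp on binary data. For unbounded data, we construct Bayesian, mean-preserving approaches that converge arbitrarily slowly.

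## 1 Introduction

Uncertainty about a population can be quantified by simulating its unobserved part. A predictive model generates a sample, is updated on that sample, and generates again. The law of the limiting estimate serves as a posterior. This principle underlies martingale posteriors (Fong et al., 2023) and the *Incremental Generative Monte Carlo* (IGMC) method of Zhang (2023). Each step of IGMC trains a model, so the sampling depth $H$ is expensive.

Zhang (2023) singles out two properties of a generative approach. If it follows a Bayesian predictive distribution, the limit is the Bayesian posterior. If it reproduces the mean of its training set and the data lie in $[0,1]$, stopping at depth $H$ costs $O(H^{-1/2})$ in $L^1$. Neither property alone gives a better worst-case rate. For the first, see Mijoule et al. (2016). For the second, see Section 4.

Faster rates are known in special cases. Goldstein and Reinert (2013) proved the rate $1/H$ for the two-colour Pólya urn, and Janson (2020) for finitely many colours. For exchangeable binary sequences, Mijoule et al. (2016) and Dolera and Favaro (2020) obtained it, in Wasserstein and Kolmogorov distance respectively, when the prior has a sufficiently regular density. In specific models, Fong and Yiu (2024) and Agnoletto et al. (2026) replace the omitted steps by a Gaussian variable. Xu et al. (2026) discuss the variance lost to truncation and apply affine corrections. Rescaling to match a variance is an old device in resampling (Rao and Wu, 1988).

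This paper shows that, for bounded data, the two properties together always give the rate $1/H$. The error is a universal shrinkage plus an explicit remainder, and the shrinkage can be removed at no cost. Unlike the rates above, ours allow arbitrary, possibly infinite-dimensional models, assume no prior density, and have absolute constants. We also treat Bayesian approaches that do not preserve the mean exactly. Lastly, we give lower bounds that mark the limits of these improvements.

## 2 Preliminary

Fix a dataset $\mathcal S$ of $M$ real numbers with mean $m$. A generative approach $\Phi$ maps a dataset to a distribution. IGMC draws $y_{k+1}\sim\Phi(\mathcal S,y_1,\dots,y_k)$. We assume that these variables are integrable, and write

$$
\bar y_k=\frac{y_1+\dots+y_k}{k},\qquad Z_k=\frac{Mm+y_1+\dots+y_k}{M+k}.
$$

Let $F_H$ be the distribution function of $Z_H$, and $F_\infty$ that of $\mu=\lim_k Z_k$. This limit exists in every case below. The $L^1$ distance between distribution functions is the Wasserstein distance

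$$
W(X,Y)=\|F_X-F_Y\|_1=\sup_f|\mathrm Ef(X)-\mathrm Ef(Y)|.
$$

The supremum is over 1-Lipschitz $f$, and may be restricted to $f\in C^1$.

We use two properties of $\Phi$. Both concern only the sequence generated from $\mathcal S$.

- $\Phi$ is **mean-preserving** if $\mathrm E[y_{k+1}\mid y_1,\dots,y_k]=Z_k$ for all $k\ge0$.
- $\Phi$ is **Bayesian** if $y_1,y_2,\dots$ is exchangeable.

If $\Phi$ is Bayesian, de Finetti's theorem makes the $y_k$ i.i.d. given a random distribution $P$. Then $\mu$ is the mean of $P$, and

$$
\mathrm E[y_{k+1}\mid y_1,\dots,y_k]=\mathrm E[\mu\mid y_1,\dots,y_k]. \tag{1}
$$

Let $\sigma^2,\kappa,\gamma_4$ be the second, third and fourth central moments of $P$, and let $\rho$ be its third absolute central moment. Put

$$
\beta=\sqrt{\gamma_4}/\sigma,\qquad B=\mathrm E\beta,
$$

with $\beta=0$ if $\sigma=0$ and $\beta=\infty$ if $\gamma_4=\infty$. Cauchy–Schwarz gives $\sigma\le\beta$ and $|\kappa|\le\rho\le\sigma^2\beta$. For data in $[0,1]$ we have $\gamma_4\le\sigma^2$, so **$B\le1$ on $[0,1]$**.

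The following approaches have both properties.

- The *Bernoulli rule* $\Phi(\mathcal S')=\mathrm{Bern}(\mathrm{mean}(\mathcal S'))$ used by Zhang (2023). Here $\mu\sim\mathrm{Beta}(Mm,M(1-m))$.
- Every Pólya urn whose initial measure has mass $M$ and mean $m$ (Blackwell and MacQueen, 1973). This includes the Bayesian bootstrap.
- The predictive distribution of a regular natural exponential family under the conjugate prior with sample size $M$ and mean $m$ (Diaconis and Ylvisaker, 1979). For exponential data, $B=3m$.
- Any mixture of such models with the same $M$ and $m$.

Throughout, $G$ is an independent standard normal variable with density $\varphi$. Goldstein (2010) proved that a standardized sum of $k$ i.i.d. variables is within $\rho/(\sigma^3\sqrt k)$ of $G$ in the distance $W$. Hence, conditionally on $P$,

$$
W\big(\bar y_k,\ \mu+\sigma G/\sqrt k\big)\le\beta/k. \tag{2}
$$

## 3 Bayesian generative approach as faster quantifier

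### 3.1 Definition of the mean defect

For a Bayesian approach, $\bar y_H$ is $\mu$ plus noise of size $H^{-1/2}$. Such noise changes a smooth law by only $O(1/H)$, but we do not assume smoothness. When the noise is Gaussian with known variance, Tweedie's formula (Efron, 2011) expresses smoothness through the gap between the posterior mean and the observation. This suggests defining the *mean defect*

$$
d_k=\mathrm E\,\big|\mathrm E[y_{k+1}\mid y_1,\dots,y_k]-\bar y_k\big| .
$$

It can be read from $\Phi$ without knowing the prior. In our setting the noise is not Gaussian and its variance depends on $P$. The defect still controls the error.

**Theorem 1.** *If $\Phi$ is Bayesian and $B<\infty$, then for every $H\ge1$,*

$$
W(\bar y_H,\mu)\le\frac{13B}{4H}+\sum_{k>2H}\frac{d_k}{k-1}.
$$

*The same bound holds for $\|F_H-F_\infty\|_1$ after adding $\frac{M}{M+H}\mathrm E|\mu-m|$.*

**Proof:** See Appendix A.

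On $[0,1]$ we have $|Z_k-\bar y_k|\le M/k$. Suppose a Bayesian approach on $[0,1]$ reproduces the mean of its training set with expected error $O(k^{-\delta})$, where $0<\delta\le1$. Then its truncation error is $O(H^{-\delta})$. For exchangeable class labels, this applies to the indicator of each class.

As a nonparametric example, take the Pitman–Yor rule with discount $\alpha\in(0,1)$, strength $M$, and a nonatomic base measure on $[0,1]$ with mean $m$. Its predictive mean is $Z_k-\frac{\alpha}{M+k}\sum_j(y_j^*-m)$, where the $y_j^*$ are the distinct values generated so far. Given the partition, these values are i.i.d. from the base measure, and their expected number is $O(k^\alpha)$ (Pitman, 2006). Thus $d_k=O(k^{\alpha/2-1})$ and the error is $O(H^{\alpha/2-1})$.

### 3.2 Rescaled Incremental Generative Monte Carlo

When the mean is preserved exactly, we can identify the error and remove its main part. Define

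$$
a_H=\sqrt{\frac{H}{M+H}},\qquad T_H=m+a_H(\bar y_H-m).
$$

The original method returns $Z_H=m+a_H^2(\bar y_H-m)$. Algorithm 1 returns $T_H$ and is otherwise the same.

> **Algorithm 1: Rescaled IGMC**
>
> Input: $\Phi$, the dataset $\mathcal S$, the number of runs $N$, and the depth $H$.
>
> 1. In each run $n=1,\dots,N$, draw $y_h\sim\Phi(\mathcal S,y_1,\dots,y_{h-1})$ for $h=1,\dots,H$.
> 2. Record $T^{(n)}=m+a_H(\bar y_H-m)$.
> 3. Return the empirical distribution function $\hat F$ of $T^{(1)},\dots,T^{(N)}$.

**Theorem 2.** *Let $\Phi$ be Bayesian and mean-preserving, with $B<\infty$. Let $M,H\ge1$.*

*(a) We have*

$$
W(T_H,\mu)\le\frac{5B}{4\sqrt{H(M+H)}},
\qquad
W\big(Z_H,\ m+a_H(\mu-m)\big)\le\frac{5B}{4(M+H)} .
$$

*(b) The truncation error of the original method satisfies*

$$
\Big|\,\|F_H-F_\infty\|_1-(1-a_H)\,\mathrm E|\mu-m|\,\Big|\le\frac{5B}{4(M+H)} .
$$

*For data in $[0,1]$,*

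$$
\frac{M\operatorname{Var}\mu}{M+H}\le\|F_H-F_\infty\|_1\le\frac{2\sqrt M+5}{4(M+H)} .
$$

*(c) Suppose that, almost surely, $P$ is not concentrated on any lattice $c+\Delta\mathbb Z$. Then, as $H\to\infty$,*

$$
W(T_H,\mu)=o(1/H),\qquad H\,\|F_H-F_\infty\|_1\to\tfrac M2\,\mathrm E|\mu-m| .
$$

**Proof:** See Appendix B.

On $[0,1]$, the original method therefore has error of exact order $1/H$ for every such $\Phi$ with a nondegenerate posterior. An empirical distribution function has pointwise variance at most $1/(4N)$, so on $[0,1]$ Algorithm 1 satisfies

$$
\mathrm E\|\hat F-F_\infty\|_1\le\frac1{2\sqrt N}+\frac{5}{4\sqrt{H(M+H)}} .
$$

Rescaling matters most for large datasets. The posterior variance is

$$
\operatorname{Var}\mu=\operatorname{Cov}(y_1,y_2)=\operatorname{Cov}(y_1,Z_1)=\frac{\operatorname{Var}y_1}{M+1}. \tag{3}
$$

Measured in posterior standard deviations, the truncation error of Algorithm 1 on $[0,1]$ is thus at most $5/(4\sqrt{H\operatorname{Var}y_1})$, whatever the value of $M$. The original method needs $H\gg M$ to bring its shrinkage factor $a_H$ close to one.

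## 4 Limits of Incremental Generative Monte Carlo

Exchangeability cannot be dropped from Theorem 2. Take $m=1/2$. Let $\Phi$ return a point mass at the mean for datasets of size less than $M+H$, and follow the Bernoulli rule otherwise. This approach is mean-preserving. We have $Z_H=T_H=1/2$, while $\mu$ is a symmetric Beta variable with parameters $(M+H)/2$. By the density bound (11) below, the error is at least $1/(4\sqrt{M+H})$.

We next ask whether a better function of the generated samples could replace $T_H$.

**Theorem 3.** *Let $M\ge2$, $m=1/2$ and $H\ge1$.*

*(a) Under the Bernoulli rule, every deterministic, permutation-invariant function $R$ of $y_1,\dots,y_H$ satisfies*

$$
W(R,\mu)\ge\frac{3}{64\sqrt{H(M+H)}} .
$$

*(b) Let $H\le M/4$. Let $R$ be any randomized function of $\mathcal S,y_1,\dots,y_H$ that does not otherwise depend on $\Phi$. Then some Bayesian, mean-preserving $\Phi$ on $[0,1]$ has $W(R,\mu)\ge c/\sqrt{H(M+H)}$, where $c>0$ is an absolute constant.*

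**Proof:** See Appendix C.

The defect term in Theorem 1 is also sharp. For binary data, it gives a necessary and sufficient condition for the rate $1/H$.

**Theorem 4.** *(a) Let $\Phi$ be Bayesian with values in $\{0,1\}$, and put $D=\sup_k kd_k\in[0,\infty]$. Then*

$$
\frac D2\le\liminf_{H\to\infty}H\,W(\bar y_H,\mu)\le\sup_H H\,W(\bar y_H,\mu)\le\frac D2+\frac{13}4 .
$$

*(b) For each $\delta\in(1/2,1)$, some Bayesian $\Phi$ with values in $\{0,1\}$ has $d_k=O(k^{-\delta})$ and $W(\bar y_H,\mu)=\Theta(H^{-\delta})$.*

**Proof:** See Appendix D.

Finally, for unbounded data the two properties alone give no rate.

**Theorem 5.** *Let $M\ge1$, $m=1$, and let $\varepsilon_H\to0$ be any sequence. There is a Bayesian, mean-preserving $\Phi$ on $[0,\infty)$ such that $P$ has finite support almost surely and $\|F_H-F_\infty\|_1\ge\varepsilon_H$ for all large $H$.*

**Proof:** See Appendix E.

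## 5 Conclusion and future work

For bounded data and Bayesian, mean-preserving approaches, the truncation error of IGMC has order $1/H$. A fixed rescaling gives the bound $O(1/\sqrt{H(M+H)})$, which is optimal in the two senses of Theorem 3. When the mean is preserved only approximately, the mean defect bounds the error.

The results have limitations. They concern a scalar mean and require exact exchangeability, which trained networks and plug-in rules generally lack. We have not found the weakest moment condition that gives the rate $1/H$. Theorem 3 leaves open how much randomization helps when $H\gg M$, and it does not cover procedures that both randomize and inspect the trained models.

## References

- D. Agnoletto, T. Rigon, D. B. Dunson (2026). Martingale posteriors for flexible regression via recursive least squares. arXiv:2611.14719.
- D. Blackwell, J. B. MacQueen (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1.
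- P. Diaconis, D. Ylvisaker (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.
- E. Dolera, S. Favaro (2020). Rates of convergence in de Finetti's representation theorem, and Hausdorff moment problem. *Bernoulli* 26.
- B. Efron (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106.
- E. Fong, C. Holmes, S. G. Walker (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* 85.
- E. Fong, A. Yiu (2024). Asymptotics for parametric martingale posteriors. arXiv:2410.17692.
- L. Goldstein (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
- L. Goldstein, G. Reinert (2013). Stein's method for the Beta distribution and the Pólya–Eggenberger urn. *J. Appl. Probab.* 50.
- S. Janson (2020). Rate of convergence for traditional Pólya urns. *J. Appl. Probab.* 57.
- L. Lovász, S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
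- G. Mijoule, G. Peccati, Y. Swan (2016). On the rate of convergence in de Finetti's representation theorem. arXiv:1601.06606.
- V. V. Petrov (1975). *Sums of Independent Random Variables.* Springer.
- J. Pitman (2006). *Combinatorial Stochastic Processes.* Springer.
- J. N. K. Rao, C. F. J. Wu (1988). Resampling inference with complex survey data. *J. Amer. Statist. Assoc.* 83.
- Y. Xu, X. Chen, S. Jiang (2026). Post-corrected raw-score martingale posterior sampling for von Mises–Fisher models. arXiv:2609.05096.
- Y. Zhang (2023). Uncertainty quantification using generative approach. arXiv:2310.09338.

## A Proof of Theorem 1

For $f\in C^1$ with $|f'|\le1$, put $f_v(x)=\mathrm Ef(x+\sqrt vG)$. Then $|f_v'|\le1$. For $v>0$ and $w\ge0$ we have $\partial_vf_v=\frac12f_v''$ and

$$
|f_v''|\le v^{-1/2},\qquad |f_v'''|\le v^{-1},\qquad |f_w'-f_v'|\le2\,|w/v-1|. \tag{4}
$$

The first two bounds follow from $\mathrm E|G|<1$ and $\mathrm E|G^2-1|=4\varphi(1)<1$. For the third, let $r\in(0,1]$ be the ratio of the smaller variance to the larger. The wider Gaussian density is at least $\sqrt r$ times the narrower one, so their $L^1$ distance is at most $2(1-\sqrt r)\le2|w/v-1|$. The case $w=0$ is trivial.

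Below, a product with a factor $\sigma^2$ or $\kappa$ is read as zero on $\{\sigma=0\}$.

### A.1 A bounded test statistic

We build a function of the samples whose covariance with $\bar y_k$ reproduces the heat flow at the unknown speed $\sigma^2$. Let $s_k^2$ be the unbiased sample variance of $y_1,\dots,y_k$. For $t>0$ and $k\ge\max(3,2/t)$, put

$$
\tau=t-\frac1k,\qquad g_k=f'_{\tau s_k^2}(\bar y_k),\qquad C_k=k\,\mathrm E[(\bar y_k-\mu)g_k\mid P].
$$

Then $|g_k|\le1$, and $C_k=0$ on $\{\sigma=0\}$.

**Lemma 1.** *If $\beta<\infty$, then*

$$
\big|C_k-\sigma^2f''_{t\sigma^2}(\mu)\big|\le\tfrac92\beta, \tag{5}
$$

$$
\lim_{k\to\infty}C_k=\sigma^2f''_{t\sigma^2}(\mu)+\tfrac t2\,\kappa f'''_{t\sigma^2}(\mu). \tag{6}
$$

*Proof.* Condition on $P$ and assume $\sigma>0$. Set $\xi_i=(y_i-\mu)/k$, $V=\sum_i\xi_i=\bar y_k-\mu$, and $h(x)=f'_{\tau\sigma^2}(\mu+x)$. Since $\tau\ge1/k$, (4) gives $|h''|\le k/\sigma^2$.

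First we replace $s_k^2$ by $\sigma^2$. For $k\ge3$,

$$
\operatorname{Var}s_k^2=\frac1k\Big(\gamma_4-\frac{k-3}{k-1}\sigma^4\Big)\le\frac{\gamma_4}k .
$$

By (4) and Cauchy–Schwarz,

$$
k\,\big|\mathrm E[V(g_k-h(V))]\big|\le 2k\cdot\frac{\sigma}{\sqrt k}\cdot\frac{\sqrt{\gamma_4}}{\sigma^2\sqrt k}=2\beta .
$$

Next we use the leave-one-out step of Stein's method. The centred variable $\xi_i$ is independent of $V-\xi_i$. Taylor's formula gives

$$
\big|\mathrm E[\xi_ih(V)]-\mathrm E\xi_i^2\,\mathrm Eh'(V-\xi_i)\big|\le\tfrac12\mathrm E|\xi_i|^3\,\|h''\|_\infty .
$$

Replacing $h'(V-\xi_i)$ by $h'(V)$ costs at most $\mathrm E\xi_i^2\,\mathrm E|\xi_i|\,\|h''\|_\infty\le\mathrm E|\xi_i|^3\|h''\|_\infty$. Summing over $i$, we get

$$
\big|k\,\mathrm E[Vh(V)]-\sigma^2\mathrm Eh'(V)\big|\le\frac{3\rho}{2\sigma^2}\le\frac32\beta .
$$

Finally, (2) gives

$$
\sigma^2\big|\mathrm Eh'(V)-\mathrm Eh'(\sigma G/\sqrt k)\big|\le\beta,
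$$

and $\mathrm Eh'(\sigma G/\sqrt k)=f''_{t\sigma^2}(\mu)$. Adding the three errors proves (5).

For (6), write

$$
C_k=\mathrm E\Big[\sqrt kV\cdot\sqrt k\big(g_k-f'_{\tau\sigma^2}(\mu)\big)\Big].
$$

The vector $\sqrt k\,(V,s_k^2-\sigma^2)$ converges in law to a centred Gaussian vector $(A_1,A_2)$, with $\mathrm EA_1^2=\sigma^2$ and $\mathrm EA_1A_2=\kappa$. Since $\tau\to t$, the delta method shows that the two factors converge jointly to

$$
A_1\qquad\text{and}\qquad f''_{t\sigma^2}(\mu)A_1+\tfrac t2f'''_{t\sigma^2}(\mu)A_2 .
$$

The first factor is bounded in $L^4$. The second is bounded in $L^2$ by (4). Their product is therefore bounded in $L^{4/3}$, so its expectation converges. $\square$

### A.2 Distance between $\bar y_H$ and $\mu$

Let $Y_t=\mu+\sigma\sqrt t\,G$. Averaging (2) over $P$ gives

$$
W(\bar y_H,Y_{1/H})\le B/H. \tag{7}
$$

By the heat equation,

$$
\mathrm Ef(Y_{1/H})-\mathrm Ef(\mu)=\frac12\int_0^{1/H}\mathrm E\big[\sigma^2f''_{t\sigma^2}(\mu)\big]\,dt .
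$$

Fubini's theorem applies because $|\sigma^2f''_{t\sigma^2}|\le\sigma/\sqrt t$ and $\mathrm E\sigma\le B$.

The statistic $g_k$ is a function of $y_1,\dots,y_k$ bounded by one. Hence (1) gives $|\mathrm EC_k|\le kd_k$, and (5) gives

$$
\big|\mathrm E[\sigma^2f''_{t\sigma^2}(\mu)]\big|\le kd_k+\tfrac92B .
$$

We use this bound for $t\in[2/k,\,2/(k-1))$ with $k>2H$. These intervals partition $(0,1/H)$ and have lengths $2/(k(k-1))$. Therefore

$$
W(Y_{1/H},\mu)\le\frac{9B}{4H}+\sum_{k>2H}\frac{d_k}{k-1}.
$$

Adding (7) proves the first claim. For the second, compare both $Z_H=m+a_H^2(\bar y_H-m)$ and $\mu$ with $m+a_H^2(\mu-m)$. This gives

$$
W(Z_H,\mu)\le a_H^2\,W(\bar y_H,\mu)+(1-a_H^2)\,\mathrm E|\mu-m|. \qquad\square
$$

## B Proof of Theorem 2

Translate the data so that $m=0$.

### B.1 Distance between $T_H$ and $\mu$

By (1) and mean preservation, $Z_k=\mathrm E[\mu\mid y_1,\dots,y_k]$. Also $k(\bar y_k-Z_k)=MZ_k$. Hence

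$$
\mathrm EC_k=M\,\mathrm E[Z_kg_k].
$$

Let $k\to\infty$ with $t$ fixed. On the right, $Z_k\to\mu$ in $L^1$, and the bounded variables $g_k$ converge almost surely to $f'_{t\sigma^2}(\mu)$. On the left, (4) and (5) give the integrable bound $|C_k|\le\sigma/\sqrt t+\frac92\beta$, so we may apply (6) under the expectation. We obtain

$$
\mathrm E\big[\sigma^2f''_{t\sigma^2}(\mu)-M\mu f'_{t\sigma^2}(\mu)\big]=-\frac t2\,\mathrm E\big[\kappa f'''_{t\sigma^2}(\mu)\big] \tag{8}
$$

for every $t>0$ and every $f\in C^1$ with $|f'|\le1$.

Put $a(t)=(1+Mt)^{-1/2}$, so that $a(1/H)=a_H$. Let $u(t)=\mathrm Ef(a(t)Y_t)$. This function is continuous at zero and differentiable for $t>0$. Direct differentiation gives

$$
a'=-\frac M2a^3,\qquad (a\sqrt t)'=\frac{a^3}{2\sqrt t}.
$$

Fix $t$ and set $h(x)=f(a(t)x)/a(t)$, which is again 1-Lipschitz. Gaussian integration by parts, followed by (8) applied to $h$, gives

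$$
\begin{aligned}
u'(t)&=\frac{a^3}2\,\mathrm E\Big[h'(Y_t)\Big(\frac{\sigma G}{\sqrt t}-M\mu\Big)\Big]\\
&=\frac{a^3}2\,\mathrm E\big[\sigma^2h''_{t\sigma^2}(\mu)-M\mu h'_{t\sigma^2}(\mu)\big]
=-\frac{a^3t}4\,\mathrm E\big[\kappa h'''_{t\sigma^2}(\mu)\big].
\end{aligned} \tag{9}
$$

By (4) and $|\kappa|\le\sigma^2\beta$, we have $|u'(t)|\le Ba(t)^3/4$. Consequently,

$$
W(a_HY_{1/H},\mu)\le\frac B4\int_0^{1/H}a(t)^3\,dt=\frac{B(1-a_H)}{2M}
=\frac{a_H}{2(1+a_H)}\cdot\frac{B}{\sqrt{H(M+H)}} .
$$

The first factor on the right is at most $1/4$. By (7), $W(T_H,a_HY_{1/H})\le B/\sqrt{H(M+H)}$. This proves the first bound in (a). The second follows because $Z_H=a_HT_H$.

### B.2 Distance between $F_H$ and $F_\infty$

The obvious coupling and the test function $|x|$ show that $W(a_H\mu,\mu)=(1-a_H)\mathrm E|\mu|$. The first claim in (b) now follows from (a) and the triangle inequality.

Suppose the data lie in an interval of length one. By (3), $\mathrm E|\mu|\le1/(2\sqrt M)$. Since $1-a_H\le M/(M+H)$ and $B\le1$, the upper bound follows.

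For the lower bound we use a quadratic test function, as do Mijoule et al. (2016). The squared distance to the midpoint is 1-Lipschitz on the interval, and $\mathrm EZ_H=\mathrm E\mu$. Thus $W(Z_H,\mu)\ge\operatorname{Var}\mu-\operatorname{Var}Z_H$. Finally, $\operatorname{Var}Z_H=\operatorname{Cov}(Z_H,\mu)=a_H^2\operatorname{Var}\mu$. This proves (b).

### B.3 The non-lattice case

Here $\sigma>0$ almost surely. We first show that $\mu$ has a density. Let $q\ge0$ be continuous with compact support and $\int q\le1$. Take $f'(x)=\int_{-\infty}^xq$ in (8) and let $t\to0$. Fatou's lemma gives

$$
\mathrm E[\sigma^2q(\mu)]\le M\,\mathrm E|\mu|+B/2 .
$$

So the measure $A\mapsto\mathrm E[\sigma^2\,\mathbb I(\mu\in A)]$ is bounded by a multiple of Lebesgue measure. Since $\sigma>0$, the law of $\mu$ is absolutely continuous.

Put $w=\kappa/\sigma^2$, which is integrable. Define

$$
\chi_s(x)=s^{-1}\varphi''(x/s),\qquad J_t(x)=\mathrm E\big[w\,\chi_{\sigma\sqrt t}(x-\mu)\big].
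$$

We claim that

$$
\|J_t\|_1\to0\quad\text{as }t\to0. \tag{10}
$$

Replace $w$ and $\sigma$ by variables $\tilde w$ and $\tilde\sigma>0$ that take finitely many values. This changes $J_t$ in $L^1$ by at most

$$
\mathrm E|w-\tilde w|+\mathrm E\big[|w|\,\|\chi_\sigma-\chi_{\tilde\sigma}\|_1\big].
$$

This quantity does not depend on $t$, and dominated convergence makes it arbitrarily small. After the replacement, $J_t$ is a finite sum of convolutions $p_j*\chi_{s_j\sqrt t}$. Here $p_j\in L^1$ because $\mu$ has a density. Each convolution tends to zero in $L^1$, since $\int\varphi''=0$. This proves (10).

Equation (9) reads $u'(t)=-\frac{a^3}4\int h'J_t$. By (10), $W(a_HY_{1/H},\mu)=o(1/H)$.

It remains to improve (7). Given $P$, let

$$
r_H(z)=\sqrt H\,\Big[\Pr\big(\sqrt H(\bar y_H-\mu)/\sigma\le z\mid P\big)-\Pr(G\le z)\Big].
$$

We use two classical results (Petrov, 1975). Esseen's expansion for non-lattice laws with a finite third moment gives $r_H(z)\to-\kappa\varphi''(z)/(6\sigma^3)$. The nonuniform Berry–Esseen bound gives $|r_H(z)|\le C\rho/(\sigma^3(1+|z|^3))$. So the convergence also holds in $L^1(dz)$. After a change of variables, the function

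$$
x\mapsto H\big[\Pr(\bar y_H\le x\mid P)-\Pr(Y_{1/H}\le x\mid P)\big]+\frac w6\,\chi_{\sigma/\sqrt H}(x-\mu)
$$

tends to zero in $L^1(dx)$, almost surely. By (2), its norm is at most $7\beta/6$. Dominated convergence and (10) give

$$
H\,W(\bar y_H,Y_{1/H})\le\tfrac16\|J_{1/H}\|_1+o(1)\to0 .
$$

Therefore $W(T_H,\mu)=o(1/H)$. As in B.2, it follows that $\|F_H-F_\infty\|_1=(1-a_H)\mathrm E|\mu|+o(1/H)$. Since $H(1-a_H)\to M/2$, this proves (c). $\square$

## C Proof of Theorem 3

### C.1 Deterministic functions

For $n\ge2$, the $\mathrm{Beta}(n/2,n/2)$ density is largest at $1/2$. By the duplication formula and the log-convexity of $\Gamma$, its value there is

$$
\frac{2\,\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma(n/2)}\le\sqrt{2n/\pi}\le\sqrt n. \tag{11}
$$

Hence the quantile function $Q$ of $\mu$ has slope at least $1/\sqrt M$. On an interval of length $\ell$, pairing points at distance $\ell/2$ gives $\int|Q-c|\ge\ell^2/(4\sqrt M)$ for every constant $c$.

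The distance $W$ is also the $L^1$ distance between quantile functions. The variable $R$ is a function of the count $H\bar y_H$, and merging atoms increases the sum of their squared masses. With $p_j=\Pr(H\bar y_H=j)$, we get

$$
W(R,\mu)\ge\frac1{4\sqrt M}\sum_jp_j^2 .
$$

By (3), the count has variance $v=H(M+H)/(4(M+1))\ge1/4$. Chebyshev's inequality puts mass at least $3/4$ on at most $4\sqrt v+1\le6\sqrt v$ integers. By Cauchy–Schwarz,

$$
\sum_jp_j^2\ge\frac{3}{32\sqrt v}\ge\frac{3\sqrt M}{16\sqrt{H(M+H)}} .
$$

This proves (a).

### C.2 Randomized functions

Let $\Phi_0$ always generate $1/2$. Let $\Phi_1$ be the Pólya urn on $\{0,\frac12,1\}$ with initial weights $(\alpha,M-2\alpha,\alpha)$, where $\alpha=M/(4H)\ge1$. Both are Bayesian and mean-preserving. Under $\Phi_1$, the first $H$ samples all equal $1/2$ with probability at least $(1-\frac1{2H})^H\ge\frac12$.

Under $\Phi_1$, the gamma representation of the Dirichlet distribution gives

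$$
\mu-\frac12=\frac{A_1-A_0}{2A}.
$$

Here $A_0,A_1$ are independent $\mathrm{Gamma}(\alpha)$ variables and $A\sim\mathrm{Gamma}(M)$. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007). Thus $A_1$ has density at most $\alpha^{-1/2}$, and $\Pr(|A_1-A_0|\le\sqrt\alpha/16)\le1/8$. Markov's inequality gives $\Pr(A>8M)\le1/8$. Hence

$$
\Pr\big(|\mu-\tfrac12|\le\eta\big)\le\frac14,\qquad\text{where }\eta=\frac1{512\sqrt{MH}} .
$$

Let $e_i$ be the value of $W(R,\mu)$ under $\Phi_i$. Then $e_0$ is the mean of $|R-\frac12|$ when all the samples equal $1/2$. Under $\Phi_1$, the test function $(\eta-|x-\frac12|)_+$ gives

$$
e_1\ge\tfrac12(\eta-e_0)-\tfrac14\eta .
$$

So $\max(e_0,e_1)\ge\eta/6$, which proves (b). $\square$

## D Proof of Theorem 4

For binary data, $\mathrm E[\mu\mid y_1,\dots,y_k]$ is a function of $\bar y_k$. Let $g(\bar y_k)$ be the sign of $\bar y_k-\mathrm E[\mu\mid\bar y_k]$, and put

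$$
q(x)=\sum_{j=0}^k g(j/k)\binom kj x^j(1-x)^{k-j}.
$$

Then $|q|\le1$ on $[0,1]$. Differentiating the binomial probabilities gives

$$
x(1-x)q'(x)=k\,\mathrm E[(\bar y_k-x)g(\bar y_k)\mid\mu=x].
$$

Consequently,

$$
kd_k=\mathrm E[\mu(1-\mu)q'(\mu)],\qquad |x(1-x)q'(x)|\le\sqrt k. \tag{12}
$$

**(a)** Fix $k$ and take a polynomial $f$ with $f'=q$. It is 1-Lipschitz on $[0,1]$. By Taylor's formula and (12),

$$
H\big(\mathrm Ef(\bar y_H)-\mathrm Ef(\mu)\big)\to\tfrac12\mathrm E[\mu(1-\mu)q'(\mu)]=\tfrac12kd_k .
$$

Taking the supremum over $k$ proves the lower bound. The upper bound follows from Theorem 1, since $\sum_{k>2H}\frac1{k(k-1)}=\frac1{2H}$.

**(b)** Priors with intermediate rates were first given by Mijoule et al. (2016). We also need to bound the defect. Put $\gamma=2\delta-1$ and give $\mu$ the density $p(x)\propto(x-\frac12)^{\gamma-1}$ on $(\frac12,1)$.

For $k>4$, split the expectation in (12) at $\frac12+k^{-1/2}$. The left part has prior mass $O(k^{-\gamma/2})$, so it contributes $O(k^{(1-\gamma)/2})$. On the right part, $x(1-x)p(x)$ decreases from $O(k^{(1-\gamma)/2})$ to zero. Integration by parts and $|q|\le1$ give the same order there. Hence $d_k=O(k^{-\delta})$, and Theorem 1 gives $W(\bar y_H,\mu)=O(H^{-\delta})$.

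For the lower bound, the test function $(\frac12-x)_+$ vanishes at $\mu$. The conditional mean of $(\frac12-\bar y_H)_+$ decreases in $\mu$. By the central limit theorem, it is at least $cH^{-1/2}$ at $\mu=\frac12+H^{-1/2}$ for large $H$. Thus

$$
W(\bar y_H,\mu)\ge cH^{-1/2}\Pr\big(\mu\le\tfrac12+H^{-1/2}\big)\ge c'H^{-\delta}. \qquad\square
$$

## E Proof of Theorem 5

### E.1 Construction

Let $K_1<K_2<\cdots$ be positive integers, to be chosen later. Split the positive integers into consecutive blocks $I_j$ of sizes $K_j$. Set $b_0=1$, and set $b_i=100K_j\,b_{i-1}$ for $i\in I_j$. Define

$$
\nu_j=\delta_0+\frac1{K_j}\sum_{i\in I_j}\delta_{b_i},\qquad
L_j(\theta)=\int e^{\theta x}\,\nu_j(dx),\qquad
\pi_j(\theta)\propto e^{M\theta}L_j(\theta)^{-M}.
$$

We have $1\le L_j\le2$ for $\theta\le0$, and $L_j\ge e^{2\theta}$ for $\theta\ge0$. So the normalizing integral of $\pi_j$ is at most $2$, and

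$$
\pi_j(\theta)\ge c_0:=\tfrac12(2e)^{-M}\qquad\text{on }[-1,0].
$$

Draw $j\ge1$ with probability $2^{-j}$, then draw $\theta\sim\pi_j$, and set $P(dx)=e^{\theta x}\nu_j(dx)/L_j(\theta)$. Let $\Phi$ be the predictive rule of i.i.d. sampling from $P$. It is Bayesian, and $\mu=L_j'(\theta)/L_j(\theta)$.

Mean preservation follows from the argument of Diaconis and Ylvisaker (1979). Given $j,y_1,\dots,y_k$, the density of $\theta$ is proportional to $\big(e^{Z_k\theta}/L_j(\theta)\big)^{M+k}$. It vanishes at $\pm\infty$ because $0<Z_k<\max_{i\in I_j}b_i$. Integrating its derivative gives $\mathrm E[\mu\mid j,y_1,\dots,y_k]=Z_k$. This value does not depend on $j$, so $\Phi$ is mean-preserving. In particular, $\mathrm Ey_1=1$.

### E.2 Distance between $F_H$ and $F_\infty$

Write $n=M+H$. The variable $Z_H$ never lies in an interval $(b_{i-1},\,b_i/n)$. Indeed, if all the samples are at most $b_{i-1}$, then so is $Z_H$. Otherwise some sample is at least $b_i$, and $Z_H\ge b_i/n$.

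Fix $j$ with $K_j\ge n$, an index $i\in I_j$, and $\theta\in[-2/b_i,\,-1/b_i]$. Then

$$
\mu=\frac1{K_jL_j(\theta)}\sum_{l\in I_j}b_le^{\theta b_l}.
$$

The term $l=i$ of the sum lies between $b_ie^{-2}$ and $b_ie^{-1}$. The terms with $l<i$ add up to at most $b_i/99$. So do the terms with $l>i$, because $re^{-r}\le1/r$ for $r=b_l/b_i$. Hence

$$
\frac{b_i}{15K_j}\le\mu\le\frac{b_i}{2K_j}.
$$

Now $b_{i-1}=b_i/(100K_j)$ and $b_i/n\ge b_i/K_j$. Therefore $\mu$ is at distance at least $b_i/(20K_j)$ from the support of $Z_H$.

The intervals for $\theta$ are disjoint, and the $i$-th has $\pi_j$-probability at least $c_0/b_i$. Taking the distance to the support of $Z_H$ as the test function, we obtain

$$
\|F_H-F_\infty\|_1\ge\sum_{j:K_j\ge n}2^{-j}\sum_{i\in I_j}\frac{c_0}{b_i}\cdot\frac{b_i}{20K_j}
=\frac{c_0}{20}\sum_{j:K_j\ge n}2^{-j}.
$$

Choose $K_j$ so large that $\varepsilon_H\le\frac{c_0}{20}2^{-j-1}$ whenever $M+H>K_j$. If $K_j<M+H\le K_{j+1}$, the term with index $j+1$ alone is at least $\varepsilon_H$. This covers every $H$ with $M+H>K_1$. $\square$
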